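# SINGULARITIES OF THE CENTRAL PATH AND THE COMPLEXITY OF HIGH-ORDER PATH FOLLOWING IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central path of a strictly feasible primal-dual pair of linear programs is analytic, even at the boundary point. We show that its radius of convergence alone controls all its derivatives. Let $\rho$ be the smaller of $\mu>0$ and the radius of convergence at $\mu$. Then the $k$-th Taylor coefficient of each primal variable and dual slack, divided by its value, is at most $(C\log^2 n/\rho)^k$ in modulus, where $C$ is an absolute constant. At the boundary point the same holds for the rescaled variables, with the full radius. A factor of order $\log n$ is necessary.

It follows that $\int d\mu/\rho$ is the number of iterations of the predictor-corrector method of order $\lceil\log_2 n\rceil$, started near the path, up to factors polylogarithmic in $n$ and the number of halvings of $\mu$. The lower bound holds for every method that follows the path in the Euclidean neighbourhood along polynomials in $\mu$ of this degree.

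*AMS subject classification.* Primary: 90C05. Secondary: 90C51, 30D45.

*Key words:* Linear programming, interior point methods, (weighted) central path, analyticity, radius of convergence, power sums.

*Abbreviated title:* Singularities of the Central Path.

## 1. Introduction

We study the linear programs

$$\text{(P)}\qquad \min\{\,c^Tx \mid Ax=b,\ x\ge 0\,\},$$

$$\text{(D)}\qquad \max\{\,b^Ty \mid A^Ty+s=c,\ s\ge0\,\},$$

with a real $m\times n$ matrix $A$ of rank $m$, $1\le m<n$. Throughout the paper we assume

$$\text{(AS)}\qquad \text{(P) has a feasible } x>0 \text{ and (D) has a feasible } (y,s) \text{ with } s>0 .$$

Products and quotients of vectors are taken componentwise. For a weight vector $\omega>0$ and $\mu>0$, the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu\omega \tag{1}$$

determines a unique positive $z(\mu)=(x(\mu),s(\mu))$. This function is the $\omega$-weighted central path. We scale $\mu$ so that $\min_i\omega_i=1$, and put $W=\sum_i\omega_i$. The ordinary central path has $\omega=\mathbf 1=(1,\dots,1)^T$ and $W=n$.

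The path is analytic for $\mu>0$. Its analyticity at $\mu=0$ was proved by Halická [6], Wechs [20], and Stoer and Wechs [14]. Halická [7] then gave two short proofs, based on rescaled systems whose Jacobians stay non-singular at $\mu=0$. For recent work on the corresponding question in semidefinite programming see [2, 10].

Thus at every $\mu\ge0$ the Taylor series of $z$ has a radius of convergence $R(\mu)\in(0,\infty]$. We set

$$\rho(\mu)=\min\{R(\mu),\mu\}\quad(\mu>0),\qquad \rho(0)=R(0).$$

Analyticity is of interest mainly because of high-order methods, which move along Taylor polynomials of weighted paths [11, 15]. Such a method needs bounds on the first few Taylor coefficients, relative to the current values of the variables. The radius of convergence describes only the limit superior of their $k$-th roots. For a general analytic function it says nothing about any particular coefficient, as $e^{K\mu}$ shows.

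The known estimates come from recursions for the derivatives. For $\mu>0$ they give growth at the worst-case rate $O(\sqrt W/\mu)$; see [11, 21] for estimates of this kind. At $\mu=0$ they give geometric growth with constants depending on the data [6, 20]. These results lead from the derivatives to a lower bound on the radius. We are not aware of a result in the opposite direction.

This paper proves one. For all data satisfying (AS), and all $\mu>0$, $k\ge1$ and $i$,

$$\frac{|z_i^{(k)}(\mu)|}{k!}\le z_i(\mu)\left(\frac{C\log^2W}{\rho(\mu)}\right)^k, \tag{2}$$

with an absolute constant $C$. At $\mu=0$ the same holds for the rescaled variables of [7] (Theorem 1). No condition number appears, and degeneracy is allowed. In particular, if even one variable changes quickly on a relative scale, the path has a complex singularity nearby. The factor $\log^2W$ cannot be replaced by $o(\log W)$.

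For the ordinary central path we draw two consequences. First, at $\mu>0$ the first $\lceil\log_2n\rceil$ derivatives determine $\rho(\mu)$ within a factor $O(\log^2n)$ (Theorem 2). Second, the integral

$$I=\int_{\mu_-}^{\mu_+}\frac{d\mu}{\rho(\mu)} \tag{3}$$

measures the cost of high-order path following on each individual problem. Suppose that the predictor-corrector method of order $p=\lceil\log_2n\rceil$, started near the path, takes $T$ iterations from $\mu_+$ to $\mu_-\le\mu_+/2$. Theorem 3 gives

$$\frac{I}{C\,p\log 2p}\ \le\ T+\log\frac{\mu_+}{\mu_-}\ \le\ C\,I\log^2n . \tag{4}$$

The lower bound holds for any method using arcs of degree at most $p$ in $\mu$ inside the Euclidean neighbourhood. Finally, if distinct bases have distinct objective values, the relevant singularities are those of the scalar function $c^Tx(\mu)$, which is an eigenvalue of an explicit symmetric pencil (Theorem 4).

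The closest earlier results to (4) concern straight steps. Sonnevend, Stoer and Zhao [13] and Monteiro and Tsuchiya [12] relate their number to a curvature integral. Allamigeon et al. [1] compare a method with the best polygon in a neighbourhood of the path; later developments are described in [5]. The integral (3) is of a different kind, since it depends only on where the singularities lie. In numerical continuation, the distance to the nearest singularity is used as a practical guide to the step length [16]. For the central path, (2) justifies this rule up to logarithmic factors.

The main idea is that primal-dual orthogonality forces certain power sums of the logarithmic derivatives $x_i'/x_i$ to be small. Turán's power sum method [17] then bounds every term, even at complex points, where positivity is lost. Section 2 collects the tools, Section 3 proves (2), Section 4 treats the algorithms and Section 5 the pencil.

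## 2. Preliminaries

The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. The norm $\|\cdot\|$ is Euclidean.

We call $z=(x,s)\in\mathbb C^{2n}$ *admissible* if $Ax=b$ and $s-c\in\operatorname{Col}(A^T)$. Differences and derivatives of admissible vectors lie in $\operatorname{Null}(A)\times\operatorname{Col}(A^T)$, and these two spaces are orthogonal under the form $x^Ts$. Every analytic continuation of the path is admissible and satisfies $xs=\mu\omega$. Hence its components do not vanish for $\mu\ne0$.

Let $(B,N)$ be the optimal partition, so that $x_B(0)>0$, $s_N(0)>0$, $x_N(0)=0$ and $s_B(0)=0$. As in [7, 14], the "tilde" path is

$$\tilde z(\mu)=\big(x_B(\mu),\ x_N(\mu)/\mu,\ s_B(\mu)/\mu,\ s_N(\mu)\big).$$

Its Taylor series at $0$ has radius $R(0)$. Complementary components of $\tilde z$ have product $\omega_i$, so none of them vanishes in $|\mu|<R(0)$.

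For $\mu>0$ and $1\le p\le\infty$ we define

$$\gamma_p(\mu)=\sup_{1\le k\le p}\left\|\frac{z^{(k)}(\mu)}{k!\,z(\mu)}\right\|_\infty^{1/k}.$$

We define $\gamma_p(0)$ by the same formula with $\tilde z$ in place of $z$. From $x_i'/x_i+s_i'/s_i=1/\mu$ and the Cauchy–Hadamard formula,

$$\gamma_1(\mu)\ge\frac1{2\mu}\quad(\mu>0),\qquad \gamma_\infty(\mu)\ge\frac1{2\rho(\mu)}\quad(\mu\ge0). \tag{5}$$

The next lemma contains all that the proof of (2) needs from orthogonality. Part (ii) is the familiar near-monotonicity of the path (compare [19]). We shall also use it for negative $\mu$.

**Lemma 1.** *(i) Let $z(t)$ be holomorphic and admissible, with $xs=e^t\omega$. Put $P_j=\sum_i\omega_i x_i^{(j)}/x_i$, with derivatives taken in $t$. Then*

$$P_j=\Big(1+\frac d{dt}\Big)^{j-1}P_1\qquad(j\ge1).$$

*(ii) Let $z(\mu)$ be real, continuous and admissible, with $xs=\mu\omega$, on an interval not containing $0$. Then for $\mu,\nu$ in this interval and all $i$,*

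$$\Big|\log\frac{z_i(\mu)}{z_i(\nu)}\Big|\le\log 2W+\Big|\log\frac\mu\nu\Big| .$$

*Proof.* (i) We have $e^tP_j=s^Tx^{(j)}$ and $(s')^Tx^{(j)}=0$. Hence $(e^tP_j)'=e^tP_{j+1}$.

(ii) Expanding $(x(\mu)-x(\nu))^T(s(\mu)-s(\nu))=0$ gives

$$\sum_i\omega_i\Big(\frac{x_i(\mu)}{x_i(\nu)}+\frac{s_i(\mu)}{s_i(\nu)}\Big)=W\Big(1+\frac\mu\nu\Big).$$

All the ratios are positive and $\omega_i\ge1$, so each ratio is at most $W(1+\mu/\nu)$. Exchanging $\mu$ and $\nu$ bounds the reciprocals. □

We also need a form of the two-constants theorem.

**Lemma 2.** *Let $F$ be holomorphic in the unit disc, with $F(0)=0$. Suppose that $|F|\le\Lambda$ in the disc and $|F|\le L$ on $(-1,1)$, where $\Lambda\ge3$ and $L\ge1$. Then*

$$|F(\zeta)|\le e^2L\,|\zeta|\log\Lambda\qquad\text{for } |\zeta|\le1/\log\Lambda .$$

*Proof.* In the upper or lower half-disc, the harmonic measure of the semicircle at $\zeta$ is

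$$\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le2|\zeta|.$$

Since $\log|F|$ is subharmonic, $\log|F(\zeta)|\le\log L+2|\zeta|\log\Lambda$. Thus $|F|\le e^2L$ for $|\zeta|\le1/\log\Lambda$, and the Schwarz lemma gives the claim. □

## 3. The growth of the derivatives

We first prove a crude bound which is valid at complex points. It is related in spirit to Cartan's work [3] on zero-free holomorphic functions satisfying linear relations. What matters here is that the constant is polynomial in $W$. The last step of the proof is a classical Fejér kernel argument for power sums; compare Cassels [4] and Turán [17].

**Lemma 3.** *Let $t_0\in\mathbb C$ and $0<r\le1$. Let $z(t)$ be holomorphic and admissible in $|t-t_0|<r$, with $xs=e^t\omega$. Then $u=x'/x$ satisfies*

$$\|u(t_0)\|_\infty\le 2^{11}W^{7/2}/r .$$

*Proof.* By decreasing $r$ and passing to the limit, we may assume that $z$ is holomorphic on the closed disc. We may also assume $u(t_0)\neq0$.

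Let $t_1$ maximize $(r-|t-t_0|)\|u(t)\|_\infty$ over the disc, and put

$$M=\|u(t_1)\|_\infty,\qquad \delta=\tfrac12(r-|t_1-t_0|),\qquad G=M\delta .$$

Then $r\|u(t_0)\|_\infty\le2G$, and

$$\|u(t)\|_\infty\le2M\qquad\text{for }|t-t_1|\le\delta. \tag{6}$$

It suffices to prove $G\le2^{10}W^{7/2}$, so we may suppose $G\ge32W^2$. Write $a_i=u_i(t_1)$ and consider an integer $j$ with $2\le j\le4W$. Note that $G\ge2j^2$.

First we compare $x_i^{(j)}/x_i$ at $t_1$ with $a_i^j$. Write

$$x_i(t_1+h)/x_i(t_1)=\exp\big(a_ih+g_i(h)\big),\qquad g_i(h)=O(h^2).$$

By (6) and Cauchy's inequalities, the coefficient of $h^{l+1}$ in $g_i$ has modulus at most $2M\delta^{-l}/(l+1)$ for $l\ge1$. So $g_i$ is majorized coefficientwise by $g(h)=Mh^2/(\delta-h)$. Consequently

$$x_i(t_1+h)/x_i(t_1)-e^{a_ih}\quad\text{is majorized by}\quad e^{Mh}\big(e^{g(h)}-1\big).$$

The $j$-th coefficient of the last series is at most its value at $h=j/M$, divided by $(j/M)^j$. At this point $g=j^2/(G-j)\le2j^2/G\le1$, so $e^g-1\le4j^2/G$. Using $j!\,e^j\le3j^{j+1/2}$, we obtain

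$$\Big|\frac{x_i^{(j)}(t_1)}{x_i(t_1)}-a_i^j\Big|\le\frac{12j^{5/2}}G\,M^j. \tag{7}$$

Next we bound $P_j(t_1)$. By (6), $|P_1|\le2WM$ for $|t-t_1|\le\delta$. Hence $|P_1^{(l)}(t_1)|\le2WM(j/\delta)^l$ for $0\le l<j$. Lemma 1(i) and $\delta\le1$ give

$$|P_j(t_1)|\le2WM\Big(1+\frac j\delta\Big)^{j-1}\le2WM^j\Big(\frac{2j}G\Big)^{j-1}\le\frac{4Wj}G\,M^j. \tag{8}$$

Combining (7) and (8),

$$\Big|\sum_i\omega_ia_i^j\Big|\le\frac{16Wj^{5/2}}G\,M^j\le\frac{2^9W^{7/2}}G\,M^j\qquad(2\le j\le4W). \tag{9}$$

Finally we show that these power sums cannot all be small. Choose $i_0$ with $|a_{i_0}|=M$. Put

$$\zeta_i=(a_i/a_{i_0})^2,\qquad S_l=\sum_i\omega_i\zeta_i^l,\qquad q=\lceil2W\rceil.$$

The harmonic function

$$\Phi(\zeta)=1+2\operatorname{Re}\sum_{l=1}^{q-1}\Big(1-\frac lq\Big)\zeta^l$$

equals the Fejér kernel on the unit circle. It is therefore non-negative for $|\zeta|\le1$, and $\Phi(1)=q$. Since $|\zeta_i|\le1$, $\zeta_{i_0}=1$ and $\omega_{i_0}\ge1$,

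$$q\le\sum_i\omega_i\Phi(\zeta_i)\le W+(q-1)\max_{1\le l<q}|S_l| .$$

So $|S_l|\ge1/2$ for some $l$ with $2\le2l\le4W$. Taking $j=2l$ in (9) yields $G\le2^{10}W^{7/2}$. □

Lemma 3 bounds the logarithms of the variables in a complex disc by a power of $W$. Lemma 1(ii) bounds them on the real axis by $O(\log W)$. Interpolation between these two bounds gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that for all $A,b,c$ satisfying (AS), all weights with $\min_i\omega_i=1$ and all $\mu\ge0$,*

$$\frac1{2\rho(\mu)}\le\gamma_\infty(\mu)\le\frac{C\log^2W}{\rho(\mu)},$$

*where $1/\infty=0$.*

*Proof.* The first inequality is in (5). For the second, fix a point $\mu_0$ and a component $i$.

Suppose first that $\mu_0>0$, and write $\rho=\rho(\mu_0)$. For $|\zeta|<1$ define

$$F(\zeta)=\log\frac{z_i(\mu_0+\zeta\rho/2)}{z_i(\mu_0)},\qquad F(0)=0 .$$

If $|\mu-\mu_0|\le\rho/2$, the exponential maps the disc of radius $\rho/(6\mu_0)$ about $\log\mu$ into the disc of radius $\rho$ about $\mu_0$. Since $|\mu|\ge\mu_0/2$, Lemma 3 and $xs=\mu\omega$ give

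$$|d\log z_i/d\mu|\le CW^{7/2}/\rho.$$

Hence $|F|\le CW^{7/2}$. On $(-1,1)$, Lemma 1(ii) gives $|F|\le\log4W$.

Suppose next that $\mu_0=0$, and let $\rho$ be any finite positive number not exceeding $R(0)$. Define

$$F(\zeta)=\log\frac{\tilde z_i(\zeta\rho/3)}{\tilde z_i(0)},\qquad F(0)=0 .$$

For $|\mu|=\rho/3$, Lemma 3 applies at $\log\mu$ with $r=1$. Therefore, on the unit circle,

$$|\zeta F'(\zeta)|\le\Lambda:=2^{11}W^{7/2}+1 .$$

By the maximum principle, $|F(\zeta)|\le\Lambda|\zeta|$ in the unit disc. In particular $|F|\le1$ for $|\zeta|\le1/\Lambda$.

The continuation of $z$ is real on both $(0,\rho)$ and $(-\rho,0)$, so Lemma 1(ii) applies on each of these intervals. For real $\zeta$ with $1/\Lambda<|\zeta|<1$, comparison with the point $\pm1/\Lambda$ of the same sign gives

$$|F(\zeta)|\le1+\log2W+2\log\Lambda .$$

Thus in both cases $|F|\le CW^{7/2}$ in the unit disc and $|F|\le C\log W$ on its real diameter. By Lemma 2, $|F|\le1/2$ for $|\zeta|\le\kappa/\log^2W$, and hence $|e^F-1|\le1$ there. Cauchy's inequalities for $e^F-1$ give $\gamma_\infty(\mu_0)\le C\log^2W/\rho$. If $\mu_0=0$, we let $\rho$ tend to $R(0)$. □

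Some dependence on $W$ is unavoidable.

**Proposition 1.** *There are problems with $\omega=\mathbf 1$ and arbitrarily large $n$ for which $\rho(1)\ge1/2$ and $\gamma_1(1)\ge\kappa\log n$.*

*Proof.* For an integer $d\ge1$ write

$$Q(\eta)=\prod_{j=0}^d\Big(\eta+\frac jd\Big),\qquad \frac1{Q(\eta)}=\sum_{j=0}^d\frac{\beta_j}{\eta+j/d}.$$

Here $|\beta_j|=d^d/(j!(d-j)!)\le(2e)^d$. For a positive integer $h$ consider

$$\min\{\,h^2\eta\mid v_j=\eta+j/d-\beta_j\xi\ \ (0\le j\le d),\quad \eta,\xi,v\ge0\,\},$$

with weight $h^2$ on $\eta$, weight $h$ on each $v_j$, and weight $1$ on $\xi$. After elimination of the dual variables, (1) becomes

$$\frac1\eta=\frac1\mu-\frac1h\sum_j\frac1{v_j},\qquad \frac1\xi=h\sum_j\frac{\beta_j}{v_j}.$$

Substitute $\eta=\mu(1+\alpha_1)$ and $\xi=Q(\eta)(1+\alpha_2)/h$. We get the fixed point equations

$$\alpha_1=\Big(1-\frac\mu h\sum_j\frac1{v_j}\Big)^{-1}-1,\qquad \alpha_2=\Big(Q(\eta)\sum_j\frac{\beta_j}{v_j}\Big)^{-1}-1 .$$

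For $|\mu-1|<1/2$ and $\|\alpha\|_\infty<1/4$ we have $1/4\le|\eta+j/d|\le3$ and $|v_j-\eta-j/d|\le e^{Cd}/h$. So we can choose $h=e^{O(d)}$ such that both right-hand sides are holomorphic and at most $1/100$ in modulus on this set.

By Cauchy's inequalities they define a contraction of $\|\alpha\|_\infty\le1/8$. Its fixed point is holomorphic in $|\mu-1|<1/2$, and for real $\mu$ it gives a positive solution of (1). Hence (AS) holds and $\rho(1)\ge1/2$. Moreover $|\alpha_l(1)|\le1/100$ and $|\alpha_l'(1)|\le1/50$, so at $\mu=1$

$$\frac{\xi'}{\xi}=\sum_{j=0}^d\frac{\eta'}{\eta+j/d}+\frac{\alpha_2'}{1+\alpha_2}\ge\frac d3 .$$

Now replace each variable by as many copies as its weight, constrained to be equal. The ordinary central path of the new problem has the same primal values, and $d\le n\le e^{O(d)}$. □

## 4. The number of iterations

In this section $\omega=\mathbf 1$, and $\rho$ and $\gamma_p$ refer to the ordinary central path. We use the Euclidean neighbourhoods

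$$\mathcal N_\beta(\mu)=\{\,z>0 \text{ admissible}\mid \|xs/\mu-\mathbf 1\|\le\beta\,\}.$$

We recall a standard estimate. Let $z\in\mathcal N_{1/2}(\mu)$, $w=xs/\mu$ and $g=x(\mu)/x$. Orthogonality gives

$$\sum_i\frac{(g_i-1)^2}{g_i}=-(w-\mathbf 1)^T(g-\mathbf 1)\le\tfrac12\|g-\mathbf 1\| .$$

As $g_i\le1+\|g-\mathbf 1\|$, we get $\|g-\mathbf 1\|\le1$, and then $1/2\le g_i\le2$. The same holds for $s(\mu)/s$. So any two points $z,\hat z\in\mathcal N_{1/2}(\mu)$ satisfy

$$\|\hat z/z\|_\infty\le4,\qquad \|(\hat z-z)/z\|\le C. \tag{10}$$

The next lemma turns an approximate path on a complex disc into exact weighted paths on the same disc.

**Lemma 4.** *There is an absolute constant $\varepsilon\in(0,1/2)$ with the following property. Let $0<h\le\varepsilon\mu_0$. Let $\hat z$ be holomorphic and admissible in $|\mu-\mu_0|<h$ and real for real $\mu$, with $\hat z(\mu_0)\in\mathcal N_{1/2}(\mu_0)$. Put $E=\hat x\hat s-\mu\mathbf 1$, and suppose that in this disc*

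$$\|\hat z(\mu)/\hat z(\mu_0)-\mathbf 1\|_\infty\le\varepsilon,\qquad\|E(\mu)-E(\mu_0)\|\le\varepsilon\mu_0 .$$

*Then for every real $w$ with $\|w-\mathbf 1\|\le1/2$, the $w$-weighted path $z^w$ is holomorphic in the disc, and $\|z^w(\mu)/z^w(\mu_0)\|_\infty\le2$ there.*

*Proof.* Put

$$z^0=z^w(\mu_0),\qquad d=z^0-\hat z(\mu_0),\qquad \Delta=\hat z(\mu)-\hat z(\mu_0),\qquad \delta=\Delta/z^0 .$$

By (10), $\|d/z^0\|\le C$ and $\|\delta\|_\infty\le4\varepsilon$. Subscripts $x$ and $s$ will denote the two halves of a vector.

The spaces $\operatorname{Null}(A)/x^0$ and $\operatorname{Col}(A^T)/s^0$ are orthogonal complements for the Hermitian product with weights $w_i\in[1/2,3/2]$. So every $v\in\mathbb C^n$ splits along them as $v=\alpha+\beta$, linearly in $v$, with $\|\alpha\|,\|\beta\|\le2\|v\|$. The vector

$$x=x^0(\mathbf 1+\delta_x+\alpha),\qquad s=s^0(\mathbf 1+\delta_s+\beta)$$

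is admissible. It satisfies $xs=\mu w$ if and only if

$$v=-\sigma-\delta_x\beta-\delta_s\alpha-\alpha\beta,\qquad \sigma:=(\mathbf 1+\delta_x)(\mathbf 1+\delta_s)-\frac\mu{\mu_0}\mathbf 1. \tag{11}$$

Direct expansion gives

$$\mu_0w\sigma=E(\mu)-E(\mu_0)+d_x\Delta_s+d_s\Delta_x+(\mu-\mu_0)(\mathbf 1-w).$$

Hence $\|\sigma\|\le C_1\varepsilon$ with an absolute constant $C_1$. For small $\varepsilon$, the right-hand side of (11) is a contraction of the ball $\|v\|\le2C_1\varepsilon$, uniformly in $\mu$.

The iterates starting from $v=0$ are holomorphic in $\mu$ and real for real $\mu$, and so is their limit. The resulting $z$ satisfies $\|z/z^0-\mathbf 1\|_\infty\le C\varepsilon<1$. It is thus positive for real $\mu$, and coincides there with $z^w$. □

**Theorem 2.** *For the ordinary central path, $\mu>0$ and $p\ge\log_2n$,*

$$\frac\kappa{\gamma_p(\mu)}\le\rho(\mu)\le\frac{C\log^2n}{\gamma_p(\mu)} .$$

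*Proof.* The upper bound follows from Theorem 1. For the lower bound we may take $p$ finite. Let $\hat z$ be the Taylor polynomial of degree $p$ at $\mu_0$, and put $\theta=\varepsilon/4$ and $h=\theta/\gamma_p(\mu_0)$. By (5), $h\le\varepsilon\mu_0$.

In the disc of radius $h$, the relative change of each component of $\hat z$ is at most $\theta/(1-\theta)\le\varepsilon$. The polynomial $E$ contains only powers $(\mu-\mu_0)^k$ with $k>p$, and

$$|E_i(\mu)|\le\mu_0\sum_{k>p}(k+1)\theta^k\le4\theta\,2^{-p}\mu_0\le\varepsilon\mu_0/n .$$

Lemma 4 with $w=\mathbf 1$ gives $\rho(\mu_0)\ge h$. □

We now describe the predictor-corrector method of order $p$. It starts in $\mathcal N_{1/4}(\mu_+)$ and stops on reaching $\mu_-$. An iteration from $z^0\in\mathcal N_{1/4}(\mu_0)$ has three steps.

1. Put $w=x^0s^0/\mu_0$, so that $z^0=z^w(\mu_0)$. Compute the Taylor polynomial $\hat z$ of $z^w$ of degree $p$ at $\mu_0$. This takes one matrix factorization and $p$ solves.
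2. Find the smallest $\mu_1\ge\mu_-$ such that $\hat z(\mu)\in\mathcal N_{1/2}(\mu)$ for all $\mu\in[\mu_1,\mu_0]$.
3. From $\hat z(\mu_1)$, take one Newton step for the equation $xs=\mu_1\mathbf 1$.

A Newton step maps $\mathcal N_{1/2}(\mu)$ into $\mathcal N_{1/4}(\mu)$ by the usual estimate $\beta^2/(2^{3/2}(1-\beta))$ for the new residual [9]. For $p=1$ this is the method of Mizuno, Todd and Ye [9]. High-order predictors of this kind are studied in [11, 15].

More generally, an *arc of degree $p$* over an interval is a polynomial $\hat z(\mu)$ of degree at most $p$ with $\hat z(\mu)\in\mathcal N_{1/2}(\mu)$ throughout the interval. It need not be a Taylor polynomial.

**Theorem 3.** *Let $p\ge1$ be an integer, let $0<\mu_-<\mu_+$, and let $I$ be the integral (3) for the ordinary central path.*

*(a) From any point of $\mathcal N_{1/4}(\mu_+)$, the method of order $p$ reaches $\mu_-$ in at most*

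$$1+C\,n^{1/(2p+2)}\,I\log^2n$$

*iterations.*

*(b) If the intervals of $T$ arcs of degree $p$ cover $[\mu_-,\mu_+]$, then*

$$I\le C\,p\log(2p)\Big(T+\log\frac{\mu_+}{\mu_-}\Big).$$

*Proof.* (a) Consider an iteration starting at $\mu_0$. By Theorem 1, the ordinary central path satisfies the hypotheses of Lemma 4 with $E=0$ and $h=\kappa\rho(\mu_0)/\log^2n$. Thus $z^w/z^0$ is holomorphic and componentwise bounded by $2$ in the disc of radius $h$.

Let $\theta\le1/2$ and $|\mu-\mu_0|\le\theta h$. By Cauchy's inequalities, each component of $(\hat z-z^w)/z^0$ has modulus at most $4\theta^{p+1}$. Therefore

$$\|\hat x\hat s/\mu-w\|\le C\sqrt n\,\theta^{p+1}.$$

This is at most $1/4$ for $\theta=\kappa n^{-1/(2p+2)}$. The products $\hat x_i\hat s_i$ then stay positive on $[\mu_0-\theta h,\mu_0]$, and by continuity so does $\hat z$. So every iteration but the last decreases $\mu$ by at least $\theta h$.

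The function $\rho$ is $1$-Lipschitz on $(0,\infty)$. Hence $\rho\le2\rho(\mu_0)$ on $[\mu_0-\theta h,\mu_0]$, and this interval contributes at least $\kappa\theta/\log^2n$ to $I$. This proves (a).

(b) Shrink the intervals to a partition of $[\mu_-,\mu_+]$, and cut them at the points $2^k\mu_-$. We obtain at most $T+\log_2(\mu_+/\mu_-)$ intervals $[\nu_1,\nu_2]$ with $\nu_2\le2\nu_1$. It suffices to show that each contributes at most $Cp\log2p$ to $I$.

Fix such an interval and its arc $\hat z$. Substitute

$$\mu=\tfrac12(\nu_1+\nu_2)+\ell\cos\varphi,\qquad \ell=\tfrac12(\nu_2-\nu_1),$$

and fix $\varphi_0\in(0,\pi)$, corresponding to $\mu_0$. We use Bernstein's bound: a scalar or vector trigonometric polynomial of degree at most $2p$ with norm at most $L$ on the real line has norm at most $Le^{2p|\operatorname{Im}\varphi|}$ everywhere. Its derivative then has norm at most $CpL$ for $|\operatorname{Im}\varphi|\le1/p$.

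On the real line $\|E\|\le\nu_1$. Consequently

$$\|dE/d\varphi\|\le Cp\,\mu_0\qquad\text{for }|\operatorname{Im}\varphi|\le1/p. \tag{12}$$

Each product $\hat x_i\hat s_i/\nu_1$ lies between $1/2$ and $3$ on the real line. By the bound on its derivative, it has no zero within distance $\kappa_1/p$ of $\varphi_0$, for an absolute $\kappa_1\in(0,1)$. By Jensen's formula, it has at most $C(1+pr)$ zeros within any distance $r$ of $\varphi_0$. Both statements pass to its factors.

Let $f$ be a component of $\hat z$. It is a constant times a product of at most $2p$ factors $\sin\frac12(\varphi-\varphi_j)$, where we may take $|\operatorname{Re}\varphi_j-\varphi_0|\le\pi$. For $|\varphi-\varphi_0|\le\kappa_1/(2p)$ we get

$$\Big|\frac1f\frac{df}{d\varphi}\Big|\le\frac12\sum_j\Big|\cot\frac{\varphi-\varphi_j}2\Big|\le C\sum_j\Big(1+\frac1{|\varphi_0-\varphi_j|}\Big)\le Cp\log2p. \tag{13}$$

In the last step, each of the $O(\log2p)$ dyadic ranges of distances between $\kappa_1/p$ and $1$ contributes $O(p)$, and the remaining zeros contribute $O(p)$ together.

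Every complex $\mu$ corresponds to some $\varphi$ with $0\le\operatorname{Re}\varphi\le\pi$, and for this $\varphi$

$$|\mu-\mu_0|=2\ell\,\Big|\sin\frac{\varphi+\varphi_0}2\Big|\,\Big|\sin\frac{\varphi-\varphi_0}2\Big|\ge\frac{\ell\sin\varphi_0}\pi\,|\varphi-\varphi_0| .$$

By (12) and (13), the arc therefore satisfies the hypotheses of Lemma 4 with

$$h=\frac{\kappa\,\ell\sin\varphi_0}{p\log2p}.$$

Taking $w=\mathbf 1$ gives $\rho(\mu_0)\ge h$. Since $|d\mu_0|=\ell\sin\varphi_0\,d\varphi_0$, the integral of $1/\rho$ over $[\nu_1,\nu_2]$ is at most $Cp\log2p$. □

For $p=\lceil\log_2n\rceil$ we have $n^{1/(2p+2)}\le\sqrt2$. Also $I\ge\log(\mu_+/\mu_-)$, because $\rho(\mu)\le\mu$. Thus Theorem 3 implies (4).

The integral can be bounded by counting singularities. Lemma 4 with the constant $\hat z=z(\mu_0)$ gives the known estimate $\rho(\mu)\ge\kappa\mu/\sqrt n$. Suppose that a finite set $Z$ contains a point of the circle of convergence at each $\mu\in[\mu_-,\mu_+]$ with $R(\mu)<\mu/2$. For such a $\mu$ and the corresponding $\zeta\in Z$,

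$$\tfrac23|\zeta|<\mu<2|\zeta|,\qquad\rho(\mu)\ge\max\{|\mu-\operatorname{Re}\zeta|,\ \kappa|\zeta|/\sqrt n\}.$$

Integration gives

$$I\le2\log(\mu_+/\mu_-)+C|Z|\log n.$$

So the method of order $\lceil\log_2n\rceil$ spends $O(\log^2n)$ iterations per halving of $\mu$, and $O(\log^3n)$ more per nearby singularity.

## 5. The location of the singularities

We return to general weights and describe the singularities in terms of simplex tableaux. Related symmetric operators for hyperplane arrangements appear in Varchenko [18] and in Kummer and Vinzant [8]. The form needed here has a short direct derivation.

Let $J$ be a basis of $A$, feasible or not. Denote its tableau entries by $\bar a_{ij}$ ($i\in J$, $j\notin J$), its basic values by $\bar b_i$, its reduced costs by $\bar c_j$, and its objective value by $f_J$. Every admissible $z$ satisfies

$$x_i+\sum_{j\notin J}\bar a_{ij}x_j=\bar b_i,\qquad s_j-\sum_{i\in J}\bar a_{ij}s_i=\bar c_j,\qquad c^Tx=f_J+\sum_{j\notin J}\bar c_jx_j. \tag{14}$$

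Define a matrix $H(\mu)$, indexed by the bases, by

$$H_{JJ}=f_J+\mu\sum_{j\notin J}\omega_j,\qquad H_{JJ'}=-\mu\sqrt{\omega_i\omega_j}\,\operatorname{sign}\bar a_{ij},$$

where $J'$ is obtained from $J$ by a pivot on $\bar a_{ij}\ne0$. All other entries are zero. The reverse pivot element is $1/\bar a_{ij}$, so $H(\mu)$ is symmetric.

**Theorem 4.** *For $\mu>0$, the objective value $f(\mu)=c^Tx(\mu)$ is an eigenvalue of $H(\mu)$ with a positive eigenvector. If the numbers $f_J$ are pairwise distinct, then for $\mu>0$ the number $\rho(\mu)$ is the smaller of $\mu$ and the radius of convergence of $f$ at $\mu$.*

*Proof.* Put $\psi_J=|\det A_J|\prod_{i\in J}x_i/\sqrt{\omega_i}$. From (14) and $xs=\mu\omega$,

$$f=f_J+\mu\sum_{j\notin J}\omega_j-\mu\sum_{i\in J,\ j\notin J}\bar a_{ij}\,\omega_i\frac{x_j}{x_i}.$$

For a pivot from $J$ to $J'$ we have

$$\frac{\psi_{J'}}{\psi_J}=|\bar a_{ij}|\,\frac{x_j}{x_i}\sqrt{\frac{\omega_i}{\omega_j}}. \tag{15}$$

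Multiplying the previous identity by $\psi_J$ thus gives $H\psi=f\psi$.

Now let the $f_J$ be distinct, and let $f$ be holomorphic in a disc $U$ with centre $\mu_0>0$ and radius at most $\mu_0$. We must show that $z$ is holomorphic in $U$; the converse is clear.

Since $H(0)$ has simple eigenvalues, so has $H(\mu)$ for all but finitely many $\mu$. For the remaining real $\mu\in U$, the adjugate of $H$ minus $f$ times the identity is a non-zero multiple of $\psi\psi^T$. Hence the ratios $\psi_{J'}/\psi_J$ extend meromorphically to $U$. Fix $J$. By (15), the ratios $x_j/x_i$ and $s_i/s_j$ extend meromorphically whenever $\bar a_{ij}\ne0$.

For such a pivot, $f_{J'}-f_J=\bar b_i\bar c_j/\bar a_{ij}$, so $\bar b_i\ne0$ and $\bar c_j\ne0$. By (14), each $x_i$ with $i\in J$ is therefore either constant or equal to

$$\bar b_i\Big/\Big(1+\sum_{j\notin J}\bar a_{ij}x_j/x_i\Big),\qquad \bar b_i\neq 0.$$

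In both cases it is meromorphic in $U$. The same argument applies to $s_j$ for $j\notin J$. By $xs=\mu\omega$, all of $z$ is meromorphic in $U$.

Suppose that $x$ has a pole at $\mu_*\in U$, with principal part $\xi(\mu)$. Then $A\xi=0$, and so $s^T\xi=c^T\xi$. As $\mu\to\mu_*$, the left-hand side tends to $\mu_*\sum\omega_i\ne0$, where the sum runs over the components having a pole. The right-hand side is a principal part, so it is either identically zero or unbounded. This is a contradiction. A pole of $s$ is excluded in the same way, with a fixed solution of $Ax=b$ in place of $c$. □

Under the hypothesis of Theorem 4, the singularities that determine $\rho(\mu)$ for $\mu>0$ are thus complex points at which the eigenvalue $f$ meets another eigenvalue of $H$.

## 6. Conclusion

The implicit function theorem, as used in [7], gives a disc of analyticity about the boundary point. Theorem 1 shows that any such disc, however it is obtained, carries explicit estimates. If $\theta=C|\mu|\log^2W/R(0)\le1/2$, then the Taylor polynomial of degree $p$ at $0$ approximates each $\tilde z_i(\mu)$ with error at most $2\theta^{p+1}\tilde z_i(0)$. Conversely, a single solve with one of the non-singular Jacobians of [7] gives the upper bound

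$$R(0)\le C\log^2W\big/\|\tilde z'(0)/\tilde z(0)\|_\infty .$$

For $\mu>0$, Theorem 3 shows that the singularities determine the cost of high-order path following in the sense of (4). When the bases have distinct objective values, this cost can be read from the single function $c^Tx(\mu)$.

The best factor in Theorem 1 lies between $\log W$ and $\log^2W$, and we have not determined it. Theorem 2 is not asserted at $\mu=0$. Theorem 3 concerns arcs that are polynomial in $\mu$ and lie in the Euclidean neighbourhood. Because of its additive logarithm it does not describe the superlinear phase, and it does not improve the worst-case bound $O(\sqrt n\log(\mu_+/\mu_-))$.

## References

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. Végh (2022), *Interior point methods are not worse than Simplex*, arXiv:2206.08810.
2. S. Basu, A. Mohammad-Nezhad (2023), *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257.
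3. H. Cartan (1928), *Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications*, Ann. Sci. École Norm. Sup. **45**, 255-346.
4. J. W. S. Cassels (1956), *On the sums of powers of complex numbers*, Acta Math. Acad. Sci. Hungar. **7**, 283-289.
5. D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. A. Végh (2026), *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073.
6. M. Halická (1999), *Analytical properties of the central path at boundary point in linear programming*, Math. Programming **84**, 335-355.
7. M. Halická (1998, revised 1999), *Two simple proofs of analyticity of the central path in linear programming*, Comenius University, Bratislava.
8. M. Kummer, C. Vinzant (2019), *The Chow form of a reciprocal linear space*, Michigan Math. J. **68**, 831-858.
9. S. Mizuno, M. J. Todd, Y. Ye (1993), *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Research **18**, 964-981.
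10. A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky (2026), *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080.
11. R. D. C. Monteiro, I. Adler, M. G. C. Resende (1990), *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Research **15**, 191-214.
12. R. D. C. Monteiro, T. Tsuchiya (2008), *A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms*, Math. Programming **115**, 105-149.
13. G. Sonnevend, J. Stoer, G. Zhao (1991), *On the complexity of following the central path of linear programs by linear extrapolation II*, Math. Programming **52**, 527-553.
14. J. Stoer, M. Wechs (1999), *On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems*, Numer. Math. **81**, 631-645.
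15. J. Stoer, M. Wechs, S. Mizuno (1998), *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Research **23**, 832-862.
16. S. Telen, M. Van Barel, J. Verschelde (2020), *A robust numerical path tracking algorithm for polynomial homotopy continuation*, SIAM J. Sci. Comput. **42**, A3610-A3637.
17. P. Turán (1984), *On a New Method of Analysis and Its Applications*, John Wiley & Sons, New York.
18. A. Varchenko (2011), *Quantum integrable model of an arrangement of hyperplanes*, SIGMA **7**, paper 032.
19. S. A. Vavasis, Y. Ye (1996), *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming **74**, 79-120.
20. M. Wechs (1998), *The analyticity of interior-point-paths at strictly complementary solutions of linear programs*, Optimization Methods and Software **9**, 209-243.
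21. G. Zhao, J. Zhu (1994), *Analytical properties of the central trajectory in interior point methods*, D.-Z. Du and J. Sun (eds.), Advances in Optimization and Approximation, Kluwer Academic Publishers, pp. 362-375.
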